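# Matching Complexity Bounds for Multi-Step Relaxed CQ Methods in Gaussian Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract:** Relaxed CQ methods for the split feasibility problem are commonly tested by recovering a sparse vector in $\mathbb R^N$ from $M$ Gaussian measurements. We determine the iteration count of the self-adaptive method on this problem when any number of gradient steps precedes each half-space projection. Let $M_*$ be the $\ell_1$ recovery threshold, let $M_*<M\le N/2$, and put $\Delta=\sqrt M-\sqrt{M_*}$. Assume exact data, the exact $\ell_1$ radius, subgradients in $\{-1,1\}^N$, and relaxation parameters bounded away from $0$ and $4$. Except with probability exponentially small in $\Delta^2$, the number of iterations needed to halve the error from the worst starting point has order $N\log(eN/M)/\Delta^2$, however many gradient steps are taken. With exact projections the order is $N/\Delta^2$. Relative error $\varepsilon$ costs at most a further factor $\log(1/\varepsilon)$. For the relaxed method, this factor is necessary near the threshold and, if $\varepsilon\ge e^{-N}$, whenever $M$ is proportional to $N$. We also prove an upper bound for Lipschitz convex constraints with noisy data, and two-sided bounds for the Halpern variant anchored at the origin.

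**Keywords:** split feasibility problem; relaxed CQ algorithm; self-adaptive step-size; compressed sensing; iteration complexity; phase transition

## 1. Introduction

Given closed convex sets $C\subset\mathbb R^N$, $Q\subset\mathbb R^M$ and an $M\times N$ matrix $A$, the split feasibility problem (SFP) of Censor and Elfving [1] asks for

$$x\in C\quad\text{with}\quad Ax\in Q. \tag{1}$$

Write $f(x)=\frac12\|(I-P_Q)Ax\|^2$. In 2002, Byrne [2] solved (1) by the CQ algorithm $x_{n+1}=P_C(x_n-\tau_n\nabla f(x_n))$. In 2004, Yang [3] replaced a level set $C=\{x:c(x)\le0\}$ by the half-space

$$C_n=\{x:c(x_n)+\langle\xi_n,x-x_n\rangle\le0\},\qquad \xi_n\in\partial c(x_n). \tag{2}$$

In 2012, López et al. [4] removed the need to know $\|A\|$ by taking

$$\tau_n=\frac{\rho_nf(x_n)}{\|\nabla f(x_n)\|^2},\qquad 0<\rho_n<4. \tag{3}$$

In 2019, Suantai et al. [5] took three such steps before each projection. They proved weak convergence, and strong convergence for a Halpern variant.

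These convergence theorems do not say which method is faster. Comparisons are made by experiment, typically with $A$ Gaussian, $Q=\{y\}$ and $C$ an $\ell_1$ ball. In [5], the three-step method needed fewer iterations than its competitors, and the counts hardly changed when $N$ grew from $512$ to $4096$. This raises three questions. Why is the count insensitive to the dimension, when a polytope with $2^N$ facets is represented by one facet at a time? How much can additional steps gain? How much is lost by using (2) in place of $C$?

Several earlier results bear on these questions. Polyak [6] and Goffin [7] proved linear convergence of subgradient and relaxation methods under sharpness conditions. Wang et al. [8] did so for CQ algorithms, in terms of a regularity constant. He et al. [9] gave lower bounds for the Polyak step-size on specially constructed functions.

For Gaussian $A$, an $m$-sparse vector becomes the unique $\ell_1$ minimizer when $M$ passes the threshold

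$$M_*=\min_{\lambda\ge0}\big\{m(1+\lambda^2)+(N-m)\,\mathbb E(|g_1|-\lambda)_+^2\big\},\qquad g_1\sim\mathcal N(0,1); \tag{4}$$

see [10–12]. The work closest to ours is that of Oymak et al. [13], who proved linear rates down to this threshold for gradient methods with exact projections and prescribed step-sizes. Roulet et al. [14] and Ding and Wang [15] related sharpness to recovery conditions and deduced upper bounds for restarted methods. We know of no matching upper and lower bounds for the relaxed methods on this problem.

Our purpose is to prove such bounds. For $M_*<M\le N/2$, put

$$\Delta=\sqrt M-\sqrt{M_*},\qquad L=\log\frac{eN}{M},\qquad \Theta=\frac{NL}{\Delta^2}. \tag{5}$$

Assume exact data, the exact $\ell_1$ radius, subgradients in $\{-1,1\}^N$, and $\rho_n$ bounded away from $0$ and $4$. With high probability, the three questions have the following answers.

- Halving the error from the worst starting point takes a number of iterations of order $\Theta$ (Theorem 2). This quantity depends only on $M/N$ and $m/N$, and it grows like $(M/M_*-1)^{-2}$ at the threshold.
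- The order is the same for one step, three steps, or any larger number. Additional steps can improve the worst-case halving time by a constant factor only.
- With exact projections and the same steps, the order is $\Theta/L$ (Theorem 3). The half-space approximation therefore costs a factor of order $L$.

The upper bound combines the classical sharpness argument with Gordon's inequality, and it extends to Lipschitz convex constraints and noisy data (Theorem 1). Most of the work concerns the lower bounds. Near the threshold, we construct a cone of errors that the iteration never leaves and in which it is slow at all times. Section 5 treats the Halpern variant.

## 2. Basic Concepts

The symbol $\|\cdot\|$ denotes the Euclidean norm. A Gaussian matrix or vector has independent $\mathcal N(0,1)$ entries, and $g$ is a Gaussian vector in $\mathbb R^N$. For a non-empty closed convex set $K$, we have

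$$\langle x-P_Kx,\;z-P_Kx\rangle\le0\qquad\text{for all }z\in K. \tag{6}$$

We write $\psi(K)=\mathbb E\operatorname{dist}(g,K)^2$. The statistical dimension of a closed convex cone $\Gamma$ with polar $\Gamma^\circ$ is $\delta(\Gamma)=\psi(\Gamma^\circ)$.

The notation $X\lesssim Y$ means $X\le kY$, where $k$ depends at most on the parameter $\omega$ of Algorithm 1. We write $X\asymp Y$ when $X\lesssim Y\lesssim X$. The letters $k_0,k_1$ denote positive absolute constants.

**Lemma 1.** [16] *Let $A$ be an $M\times N$ Gaussian matrix, $M\le N$, and let $\tau\ge0$. With probability at least $1-2e^{-\tau^2/2}$, its $M$ singular values lie within $\sqrt M+\tau$ of $\sqrt N$.*

For $M\le N/2$, the choice $\tau=0.09\sqrt N$ gives

$$\sqrt N/5\le\sigma_{\min}(A)\le\sigma_{\max}(A)\le2\sqrt N. \tag{7}$$

The next lemma is a standard consequence of Gordon's theorem.

**Lemma 2.** *Let $A$ be Gaussian, let $K$ be non-empty, compact and convex, and let $\tau\ge0$. With probability at least $1-2e^{-\tau^2/4}$,*

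$$\|Ah\|+\max_{\xi\in K}\langle\xi,h\rangle\ge\big(\sqrt M-\sqrt{\psi(K)}-1-\tau\big)\|h\|\qquad\text{for all }h\in\mathbb R^N.$$

**Proof.** Let $g'\in\mathbb R^M$ be Gaussian and independent of $g$. Gordon's min-max theorem [17], in the form given in [18], states that for continuous $\Phi$ and real $t$,

$$\mathbb P\Big\{\min_{\|h\|=1}\big(\|Ah\|+\Phi(h)\big)<t\Big\}\le2\,\mathbb P\Big\{\|g'\|+\min_{\|h\|=1}\big(\Phi(h)-\langle g,h\rangle\big)\le t\Big\}.$$

When $\Phi$ is the support function of $K$, the variable on the right is at least $\|g'\|-\operatorname{dist}(g,K)$. This is a $\sqrt2$-Lipschitz function of $(g,g')$ with mean at least $\sqrt M-1-\sqrt{\psi(K)}$. Gaussian concentration completes the proof. $\square$

**Lemma 3.** [12, Theorem 7.1] *Let $A$ be Gaussian and let $\Gamma$ be a closed convex cone with $\delta=\delta(\Gamma)\ge M$. Then*

$$\mathbb P\{\Gamma\cap\ker A=\{0\}\}\le4\exp\Big(-\frac{(\delta-M)^2}{16\,\delta}\Big)\le4\exp\Big(-\frac{(\sqrt\delta-\sqrt M)^2}{16}\Big).$$

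**Lemma 4.** [19] *The kernel of every $M\times N$ matrix with $M<N$ contains a vector $h\ne0$ such that*

$$\|h\|^2\gtrsim\min\{1,\log(eN/M)/M\}\,\|h\|_1^2.$$

## 3. Linear Convergence Result

Let $c:\mathbb R^N\to\mathbb R$ be convex and $G$-Lipschitz, and let $x^*\in C=\{x:c(x)\le0\}$ be the signal. Both are fixed independently of $A$. We take $Q=\{y\}$ with $y=Ax^*+\zeta$, so that $f(x)=\frac12\|Ax-y\|^2$. When the noise $\zeta$ is non-zero, the SFP may have no solution.

---

**Algorithm 1:** Multi-step relaxed CQ method.

Fix $\omega\in(0,1]$ and $x_1\in\mathbb R^N$. At iteration $n$, choose an integer $p_n\ge1$ and numbers $\rho_{n,j}$ with $\rho_{n,j}(4-\rho_{n,j})\ge4\omega$. Starting from $w_{n,0}=x_n$, compute

$$w_{n,j+1}=w_{n,j}-\frac{\rho_{n,j}f(w_{n,j})}{\|\nabla f(w_{n,j})\|^2}\nabla f(w_{n,j}),\qquad 0\le j<p_n,$$

where the step is zero if $f(w_{n,j})=0$. With $C_n$ as in (2), put

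$$w_n=w_{n,p_n},\qquad z_n=P_{C_n}w_n,\qquad x_{n+1}=z_n.$$

---

**Remark 1.** The choices $p_n=1$ and $p_n=3$ give the methods of [4] and [5], with the singleton $Q$ treated exactly. The parameters may depend on the data and on the past iterates in any way.

Throughout the paper, we use the notation

$$V=\{x:Ax=y\},\qquad r_n=\operatorname{dist}(x_n,V),\qquad \ell_n=\|w_n-z_n\|,$$

$$D(h)=\max_{\xi\in\partial c(x^*)}\langle\xi,h\rangle,\qquad \mu=\min\{D(h):h\in\ker A,\ \|h\|=1\}.$$

By convexity, $c(x^*+h)\ge c(x^*)+D(h)$.

**Lemma 5.** *Suppose that $A$ has rank $M$ and that $0<\vartheta\le\omega\,\sigma_{\min}(A)^2/\sigma_{\max}(A)^2$. Then $w_n-x_n\in\operatorname{range}A^T$, and for every $v\in V$,*

$$\|w_n-v\|^2\le\|x_n-v\|^2-\vartheta r_n^2,\qquad \|w_n-x_n\|\le2r_n,\qquad c(x_n)\le G(2r_n+\ell_n). \tag{8}$$

**Proof.** All gradients of $f$ lie in the range of $A^T$. Since $\langle\nabla f(w),w-v\rangle=2f(w)$, a step from $w\notin V$ decreases $\|w-v\|^2$ by

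$$\rho(4-\rho)\frac{f(w)^2}{\|\nabla f(w)\|^2}\ge\omega\,\frac{\|Aw-y\|^2}{\sigma_{\max}(A)^2}\ge\vartheta\operatorname{dist}(w,V)^2.$$

This proves the first inequality. Taking $v=P_Vx_n$ in it gives the second. Finally, $z_n\in C_n$ implies $c(x_n)\le\langle\xi_n,x_n-z_n\rangle\le G(2r_n+\ell_n)$. $\square$

Whenever (7) holds, we take $\vartheta=\omega/100$.

**Theorem 1.** *Let $A$ be Gaussian with $M\le N/2$. Let $\lambda>0$ satisfy*

$$\Delta_\lambda:=\sqrt M-\sqrt{\psi(\lambda\,\partial c(x^*))}>0,$$

*and put*

$$\kappa=\frac{\omega}{7600}\Big(\frac{\Delta_\lambda}{\lambda G}\Big)^2,\qquad E=\frac{5\|\zeta\|}{\sqrt N}+\frac{|c(x^*)|}{G}.$$

*With probability at least $1-k_1e^{-k_0\Delta_\lambda^2}$, we have $\kappa<1$ and, for every $\zeta$ and every run of Algorithm 1,*

$$\|x_{n+1}-x^*\|\le(1-\kappa)^{n/2}\|x_1-x^*\|+\frac{4E}{\sqrt\kappa},\qquad n\ge1. \tag{9}$$

**Proof.** By enlarging $k_1$, we may assume $\Delta_\lambda\ge4$. Put $\gamma=\Delta_\lambda/(2\lambda G)$. Apply Lemma 1, and apply Lemma 2 with $K=\lambda\,\partial c(x^*)$ and $\tau=\Delta_\lambda/2-1$. With the stated probability, (7) holds and $\mu\ge\gamma G$. Since $\mu\le G$, we then have $\gamma\le1$ and $\kappa=\vartheta\gamma^2/19<1$.

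Let $\bar x=P_Vx^*$, so that $\|\bar x-x^*\|\le5\|\zeta\|/\sqrt N$. The vector $h=P_Vx_n-\bar x$ belongs to $\ker A$, and $\|h\|\ge\|x_n-\bar x\|-r_n$. Therefore

$$c(x_n)\ge c(x^*+h)-Gr_n-G\|\bar x-x^*\|\ge G\big(\gamma\|x_n-\bar x\|-2r_n-E\big).$$

Together with (8), this gives $\gamma\|x_n-\bar x\|\le4r_n+\ell_n+E$. By the Cauchy–Schwarz inequality,

$$\kappa\|x_n-\bar x\|^2\le\vartheta r_n^2+\tfrac12\ell_n^2+E^2. \tag{10}$$

Since $x^*\in C_n$, inequality (6) gives $\langle w_n-z_n,\bar x-z_n\rangle\le\ell_nE$. Using (8) and (10), we obtain

$$\begin{aligned}\|z_n-\bar x\|^2&\le\|w_n-\bar x\|^2-\ell_n^2+2\ell_nE\\&\le\|x_n-\bar x\|^2-\vartheta r_n^2-\tfrac12\ell_n^2+2E^2\\&\le(1-\kappa)\|x_n-\bar x\|^2+3E^2.\end{aligned}$$

Hence $\|x_{n+1}-\bar x\|\le(1-\kappa)^{n/2}\|x_1-\bar x\|+E\sqrt{3/\kappa}$. Since $\|\bar x-x^*\|\le E$, this proves (9). $\square$

## 4. Complexity Results

In Sections 4 and 5, we work under the following assumptions and use the notation (5).

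**(H1)** The signal $x^*$ has $m\ge1$ non-zero entries, $c(x)=\|x\|_1-\|x^*\|_1$ and $y=Ax^*$. The subgradients $\xi_n$ belong to $\{-1,1\}^N$, with either sign allowed at a zero entry of $x_n$.

**(H2)** The matrix $A$ is Gaussian, and $M_*<M\le N/2$.

"With high probability" means with probability at least $1-k_1e^{-k_0\Delta^2}$. By enlarging $k_1$, we may assume $\Delta\ge16$ when proving such statements.

Let $J$ be the support of $x^*$, and let $s$ be its sign vector, with zeros outside $J$. Put

$$x_{\min}=\min_{i\in J}|x_i^*|,\qquad F=\frac{\|x^*\|_1}{\sqrt m\,\|x^*\|}\in(0,1].$$

For a vector $v$ supported on $J$, define

$$K_v=\{\xi:\xi_J=v_J,\ |\xi_i|\le1\text{ for }i\notin J\},\qquad \Gamma_v=\{h:\langle v,h\rangle+\|h_{J^c}\|_1\le0\}.$$

Then $G=\sqrt N$, $\partial c(x^*)=K_s$ and $D(h)=\langle s,h\rangle+\|h_{J^c}\|_1$. With $\varphi_j(\lambda)=\mathbb E(|g_1|-\lambda)_+^j$, we have

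$$\psi(\lambda K_v)=m+\|v\|^2\lambda^2+(N-m)\varphi_2(\lambda). \tag{11}$$

Let $\lambda_*$ be the minimizer in (4). We begin by measuring how the threshold moves when $s$ is replaced by a longer vector. Comparisons between (11) and the statistical dimension, similar to the one below, appear in [12,20].

**Lemma 6.** *Under (H1) and (H2), the following statements hold.*

(a) *There is $\bar a>\sqrt m$ with $\bar a-\sqrt m\lesssim\Delta/\sqrt L$ and $\bar a\lesssim\sqrt{M/L}$ such that $\sqrt{\delta(\Gamma_v)}\ge\sqrt M+\Delta/4-2$ whenever $\|v\|=\bar a$.*

(b) *If $M\le4M_*$, then $\lambda_*^2\asymp L$ and $m\asymp M/L$.*

(c) *There is $\lambda_0>0$ with $\lambda_0\lesssim\sqrt L$ and $\sqrt M-\sqrt{\psi(\lambda_0K_s)}\ge\Delta/4$.*

**Proof.** The formula

$$\varphi_j(\lambda)=\sqrt{2/\pi}\int_0^\infty t^je^{-(t+\lambda)^2/2}\,dt$$

shows that $e^{\lambda^2/2}\varphi_j(\lambda)$ is decreasing. Also $\varphi_2(\lambda)=2\int_\lambda^\infty\varphi_1$. Consequently,

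$$\varphi_1(\lambda),\ \varphi_2(\lambda)\le e^{-\lambda^2/2},\qquad \lambda\varphi_2(\lambda)\le2\varphi_1(\lambda). \tag{12}$$

For $a=\|v\|\ge\sqrt m$, let $\Psi(a)$ be the minimum of (11) over $\lambda\ge0$. Its unique minimizer $\lambda_a>0$ satisfies

$$a^2\lambda_a=(N-m)\varphi_1(\lambda_a). \tag{13}$$

By (12) and (13),

$$(N-m)\varphi_2(\lambda_a)\le2a^2,\qquad a^2\lambda_a^2\le\Psi(a)\le a^2(\lambda_a^2+3). \tag{14}$$

Moreover, $\Psi(\sqrt m)=M_*$, $\Psi'(a)=2a\lambda_a^2$, and $\Psi(a)\to N$ as $a\to\infty$.

(a) Define $\bar a$ by $\sqrt{\Psi(\bar a)}=\sqrt M+\Delta/4$. This is possible because the square of the right side is at most $25M/16<N$. For $\sqrt m\le a\le\bar a$,

$$\varphi_2(\lambda_a)\le\frac{\Psi(a)}N\le\frac{25M}{16N}\le\frac{25}{32}.$$

Since $\varphi_2(0)=1$, it follows that $\lambda_a\gtrsim1$. Since $\varphi_2(\lambda)\ge\mathbb P\{|g_1|\ge\lambda+1\}\gtrsim e^{-\lambda^2}$, it also follows that $\lambda_a^2\ge L-O(1)$. Thus $\lambda_a^2\gtrsim L$, and (14) gives

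$$\frac{d}{da}\sqrt{\Psi(a)}\ge\frac{\lambda_a^2}{\sqrt{\lambda_a^2+3}}\gtrsim\sqrt L.$$

Integration yields $\bar a-\sqrt m\lesssim\Delta/\sqrt L$. The bound $\bar a\lesssim\sqrt{M/L}$ follows from (14).

Now let $\|v\|=a=\bar a$. The polar of $\Gamma_v$ is $\bigcup_{\lambda\ge0}\lambda K_v$. Hence $\delta(\Gamma_v)=\mathbb E\min_{\lambda\ge0}H(\lambda)$, where

$$H(\lambda)=\|g_J-\lambda v_J\|^2+\sum_{i\notin J}(|g_i|-\lambda)_+^2.$$

The function $H(\lambda)-a^2\lambda^2$ is convex, so

$$\min_{\lambda\ge0}H(\lambda)\ge H(\lambda_a)-\frac{H'(\lambda_a)^2}{4a^2}.$$

By (13), $H'(\lambda_a)$ has mean zero. By independence and (14), its variance is at most $4a^2+4(N-m)\varphi_2(\lambda_a)\le12a^2$. Therefore $\delta(\Gamma_v)\ge\Psi(\bar a)-3$, which proves (a).

(b) We have already shown that $\lambda_*^2\gtrsim L$. If $\lambda_*\ge1$, then (12)–(14) give

$$M/4\le M_*\le4m\lambda_*^2\le4N\lambda_*e^{-\lambda_*^2/2}\le4Ne^{-\lambda_*^2/4}.$$

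Thus $\lambda_*^2\lesssim L$, and (14) yields $m\asymp M/L$.

(c) Put $\lambda'=\sqrt{2\log(4N/M)}$. If $M\le4M_*$ or $\lambda_*\le\lambda'$, take $\lambda_0=\lambda_*$. Otherwise take $\lambda_0=\lambda'$. Then (12) gives $\psi(\lambda_0K_s)\le M_*+M/4\le M/2$, which is sufficient. $\square$

The next lemma collects the properties of $A$ that we need. Part (iii) is an estimate of Kashin type [21], and part (iv) is related to the $\ell_1$-quotient property [22].

**Lemma 7.** *Under (H1) and (H2), the following hold together with high probability.*

(i) *The bounds (7) hold, and $\|As\|\le2\sqrt{Mm}$.*

(ii) *$\|Ah\|+\lambda_0D(h)\ge\Delta\|h\|/8$ for all $h$, and $\mu\asymp\Delta/\sqrt L$.*

(iii) *$\|h_{J^c}\|_1\gtrsim\sqrt{M/L}\,\|h\|\gtrsim\sqrt m\,\|h\|$ for all $h\in\ker A$.*

(iv) *Some $h'\in\ker A$ satisfies $\langle h',x^*\rangle=-\|x^*\|$, $\|h'\|\lesssim1$ and $\|h'\|_1\lesssim\sqrt{M/L}$.*

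(v) *Some $h''\in\ker A$ satisfies $\langle h'',x^*\rangle=-\|x^*\|$ and $0<D(h'')\lesssim\Delta/(F\sqrt L)$.*

**Proof.** Part (i) follows from Lemma 1 and concentration of the norm of the Gaussian vector $As/\sqrt m$.

By Lemmas 3 and 6(a), for each fixed $v$ of norm $\bar a$, the cone $\Gamma_v$ contains a non-zero vector of $\ker A$ with high probability. We use this fact for three choices of $v$.

(ii) Lemmas 2 and 6(c), with $\tau=\Delta/8-1$, give the first assertion and hence $\mu\gtrsim\Delta/\sqrt L$. For $v=\bar as/\sqrt m$, every $h\in\Gamma_v$ satisfies $D(h)\le(\bar a-\sqrt m)\|h\|$. Hence $\mu\lesssim\Delta/\sqrt L$.

(iii) The second inequality follows from $\sqrt m<\bar a\lesssim\sqrt{M/L}$. If $M>4M_*$, then $\Delta\ge\sqrt M/2$, and the first follows from

$$\|h_{J^c}\|_1=\tfrac12\big(D(h)+D(-h)\big)\ge\mu\|h\|.$$

If $M\le4M_*$, apply Lemma 2 to $\lambda_*K_0$ with $\tau=\Delta-1$. For $h\in\ker A$, it gives

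$$\lambda_*\|h_{J^c}\|_1\ge\Big(\sqrt{M_*}-\sqrt{M_*-m\lambda_*^2}\Big)\|h\|\ge\frac{m\lambda_*^2}{2\sqrt{M_*}}\|h\|.$$

Lemma 6(b) completes this case.

(iv) Take $v=\bar ax^*/\|x^*\|$ and $0\ne h'\in\Gamma_v\cap\ker A$. By (iii), $\langle h',x^*\rangle<0$. Scale $h'$ so that this product equals $-\|x^*\|$. Then $\|h'_{J^c}\|_1\le\bar a$, so (iii) gives $\|h'\|\lesssim1$. Finally, $\|h'\|_1\le\bar a+\sqrt m\|h'\|\lesssim\sqrt{M/L}$.

(v) Take $v=s+\theta x^*/\|x^*\|$, with $\theta>0$ chosen so that $\|v\|=\bar a$. Since $\bar a\ge\langle v,s\rangle/\sqrt m=\sqrt m+\theta F$, we have $\theta\lesssim\Delta/(F\sqrt L)$. A non-zero $h''\in\Gamma_v\cap\ker A$ satisfies

$$0<D(h'')\le-\theta\langle h'',x^*\rangle/\|x^*\|.$$

Scaling $h''$ proves (v). $\square$

Fix any rule for choosing the parameters of Algorithm 1. Let $T(\varepsilon)$ be the least $n$ such that

$$\|x_{n+1}-x^*\|\le\varepsilon\|x_1-x^*\|\qquad\text{for every starting point }x_1.$$

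**Theorem 2.** *Assume (H1) and (H2). There are constants $k_2,k_3>0$, depending only on $\omega$, such that with high probability the following hold simultaneously for all parameter rules and all $0<\varepsilon\le1/2$.*

(a) *$\Theta\lesssim T(\varepsilon)\lesssim\Theta\log(1/\varepsilon)$. In particular, $T(1/2)\asymp\Theta$.*

(b) *If $M\le(1+k_2)M_*$, then $T(\varepsilon)\asymp\Theta\log(1/\varepsilon)$.*

(c) *If $\varepsilon\ge e^{-N}$, then $T(\varepsilon)\gtrsim(M/\Delta^2)\log(1/\varepsilon)$. This matches the upper bound in (a) when $M/N$ is bounded away from zero.*

(d) *If $x_1=0$, then $\|x_{n+1}-x^*\|\ge k_3\|x^*\|$ for all $n\le k_3NL/M$.*

**Proof.** We work on the events of Lemma 7 and of Theorem 1 with $\lambda=\lambda_0$. Put $e_n=x_n-x^*$ and $b_n=\|e_n\|$. By (6) and (8),

$$\|z_n-x^*\|^2\le b_n^2-\vartheta r_n^2-\ell_n^2. \tag{15}$$

Thus $b_n$ is non-increasing, and $\sum_{j\le n}\ell_j\le\sqrt n\,b_1$.

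The gradient steps are orthogonal to $\ker A$, and $z_n=w_n-\ell_n\xi_n/\sqrt N$. If $b_n<x_{\min}$, then $\xi_n$ agrees with $s$ on $J$, so $\xi_n\in K_s$. Consequently, for $h\in\ker A$,

$$\langle h,z_n-x_n\rangle\ge-\frac{\ell_n}{\sqrt N}\|h\|_1\qquad\text{always}, \tag{16}$$

$$\langle h,z_n-x_n\rangle\ge-\frac{\ell_n}{\sqrt N}D(h)\qquad\text{if }b_n<x_{\min}. \tag{17}$$

Let $h^*\in\ker A$ be a unit vector with $D(h^*)=\mu$.

**Part (a).** Theorem 1 applies with $E=0$ and $\kappa\gtrsim1/\Theta$, which gives the upper bound. For the lower bound, start at $x_1=x^*+\theta h^*$ with $0<\theta<x_{\min}$. Summing (17), we obtain

$$b_{n+1}\ge\langle h^*,e_{n+1}\rangle\ge b_1\big(1-\mu\sqrt{n/N}\big).$$

Therefore $T(\varepsilon)\ge T(1/2)\ge N/(4\mu^2)\gtrsim\Theta$.

**Part (b).** The preceding argument cannot simply be repeated, because the error may turn away from $h^*$. We construct a direction with which the error stays correlated.

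*Step 1: the slow directions lie in a pointed cone.* By Lemma 7(iii), there is an absolute constant $\eta\in(0,1/2]$ such that $\|h_{J^c}\|_1\ge2\eta\sqrt m\|h\|$ on $\ker A$. Put $\Lambda(h)=-\langle s,h\rangle/\sqrt m$. Since $\sqrt m\,\Lambda(h)=\|h_{J^c}\|_1-D(h)$,

$$h\in\ker A,\quad D(h)\le\eta\sqrt m\|h\|\quad\Longrightarrow\quad\Lambda(h)\ge\eta\|h\|. \tag{18}$$

*Step 2: choice of the direction.* Set

$$B=\frac{128}{\eta\sqrt\vartheta},\qquad R=\lceil4/\eta^4\rceil,\qquad \nu_j=\Big(\frac B\eta\Big)^j\frac\mu\eta\quad(0\le j\le R).$$

Suppose that $M\le(1+k_2)M_*$ with $k_2\le3$. Lemmas 6(b) and 7(ii) give $\nu_R/\sqrt m\lesssim\Delta/\sqrt M\le k_2$. We fix $k_2$ so small that $\nu_R\le\sqrt m$.

Consider the increasing closed convex sets

$$Z_j=\{h\in\ker A:\Lambda(h)=1,\ D(h)\le\nu_j\}.$$

By (18), the vector $h^*/\Lambda(h^*)$ belongs to $Z_0$ and has norm at most $1/\eta$. Hence the points $h_j=P_{Z_j}0$ satisfy $1\le\|h_j\|\le1/\eta$. By (6),

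$$\|h_j-h_{j+1}\|^2\le\|h_j\|^2-\|h_{j+1}\|^2.$$

Summing over $j$ shows that $\|h_i-h_{i+1}\|\le\eta/2$ for some $i<R$.

Let $0\ne h\in\ker A$ satisfy $D(h)\le B\nu_i\|h\|$. Since $B\nu_i=\eta\nu_{i+1}\le\eta\sqrt m$, implication (18) gives $\Lambda(h)\ge\eta\|h\|$. Thus $h/\Lambda(h)\in Z_{i+1}$, and (6) gives

$$\langle h_{i+1},h\rangle\ge\Lambda(h)\|h_{i+1}\|^2\ge\eta\|h\|.$$

We conclude that

$$h\in\ker A,\quad D(h)\le B\nu_i\|h\|\quad\Longrightarrow\quad\langle h_i,h\rangle\ge\tfrac\eta2\|h\|. \tag{19}$$

Put $\gamma=\nu_i/\sqrt N$. Then $B\gamma\le\eta$, so in particular $\gamma\le\eta/128$. Also $\gamma^2\lesssim1/\Theta$.

*Step 3: invariance.* Start at $x_1=x^*-\theta s/\sqrt m$ with $0<\theta<x_{\min}$. As long as $b_n>0$, define

$$a_n=\langle h_i,e_n\rangle,\qquad q_n=\frac{a_n}{b_n},\qquad d_n=\sqrt{1-b_{n+1}^2/b_n^2}.$$

By (15) and (17),

$$\ell_n\le d_nb_n,\qquad r_n\le d_nb_n/\sqrt\vartheta,\qquad a_{n+1}\ge a_n-\gamma d_nb_n. \tag{20}$$

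We claim that $b_n>0$ and $q_n\ge\eta/8$ for all $n$. Initially $q_1=\Lambda(h_i)=1$. Suppose the claim holds at $n$. Then (20) gives $a_{n+1}>0$, so $b_{n+1}>0$ and

$$q_{n+1}\ge\frac{q_n-\gamma d_n}{\sqrt{1-d_n^2}}. \tag{21}$$

If $q_n\ge\eta/4$, then $q_{n+1}\ge q_n-\gamma\ge\eta/8$.

Suppose instead that $q_n<\eta/4$. We show that

$$d_n\ge B\gamma\sqrt\vartheta/8=16\gamma/\eta. \tag{22}$$

If $r_n\ge b_n/2$, then $d_n\ge\sqrt\vartheta/2$, and (22) follows from $B\gamma\le1$. If $r_n<b_n/2$, then $h=P_{\ker A}e_n$ satisfies $\|h\|>b_n/2$ and $\langle h_i,h\rangle=a_n<\eta\|h\|/2$. By (19), (8) and (20),

$$\frac{B\nu_ib_n}2<D(h)\le c(x^*+h)\le c(x_n)+\sqrt N\,r_n\le\sqrt N(3r_n+\ell_n)\le\frac{4\sqrt N\,d_nb_n}{\sqrt\vartheta}.$$

This proves (22).

It follows that $\gamma d_n/q_n\le d_n^2/2$. Since $1-d_n^2/2\ge\sqrt{1-d_n^2}$, inequality (21) gives $q_{n+1}\ge q_n$. The claim is proved.

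*Step 4: the rate.* By (20) and the claim,

$$\frac{a_{j+1}}{a_j}\ge1-\frac{8\gamma d_j}\eta\ge\exp\Big(-\frac{16\gamma d_j}\eta\Big).$$

Let $X=\log(b_1/b_{n+1})$, so that $\sum_{j\le n}d_j^2\le2X$. Since $a_1=b_1$ and $b_{n+1}\ge\eta a_{n+1}$,

$$X\le\log\frac1\eta+\frac{16\gamma}\eta\sqrt{2nX}\le\log\frac1\eta+\frac X2+\frac{256\gamma^2n}{\eta^2}.$$

Thus, for every $n$,

$$b_{n+1}\ge\eta^2\exp\big(-512\gamma^2n/\eta^2\big)\,b_1. \tag{23}$$

Hence $T(\varepsilon)\gtrsim\Theta\log(\eta^2/\varepsilon)$ for $\varepsilon<\eta^2$. Together with (a), this proves (b).

**Part (c).** In view of (b), we may assume $M>(1+k_2)M_*$. Then $M/\Delta^2\lesssim1$, and it suffices to prove $T(\varepsilon)\gtrsim\log(1/\varepsilon)$.

Fix $n\le N/4$ and put $d=\lceil N/4\rceil$. The vector $e_{n+1}-e_1$ belongs to one of at most $2^{Nn}\le16^{nd}$ subspaces

$$W=\operatorname{range}A^T+\operatorname{span}\{\xi_1,\dots,\xi_n\},\qquad \xi_j\in\{-1,1\}^N.$$

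Each has codimension at least $d$. Keep $A$ fixed and let $g$ be Gaussian. Bounding the $d$-dimensional Gaussian density by its maximum gives

$$\mathbb P\{\operatorname{dist}(g,W)\le t\sqrt N\}\le(2t\sqrt e)^d\le(4t)^d.$$

For $t=16^{-n-1}$, these probabilities sum to at most $1/4$. Also $\mathbb P\{\|g\|>2\sqrt N\}\le1/4$. Hence some vector $e_1\ne0$ satisfies $\operatorname{dist}(e_1,W)>2^{-4n-5}\|e_1\|$ for all these subspaces.

Starting at $x^*+e_1$, we conclude that $T(\varepsilon)>n$ whenever $n\le N/4$ and $\varepsilon\le2^{-4n-5}$. Since $T(\varepsilon)\ge1$ and $N\ge\log(1/\varepsilon)$, part (c) follows.

**Part (d).** Here $e_1=-x^*$. Summing (16) with the vector $h'$ of Lemma 7(iv) gives

$$\|h'\|\,b_{n+1}\ge\|x^*\|\big(1-\|h'\|_1\sqrt{n/N}\big).$$

The bounds on $\|h'\|$ and $\|h'\|_1$ complete the proof. $\square$

We now compare half-space projections with exact ones. Let $T_{\mathrm{ex}}(\varepsilon)$ be defined like $T(\varepsilon)$, with $P_C$ in place of $P_{C_n}$ in Algorithm 1. For one gradient step of a prescribed size, an upper bound of the following order is in [13].

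**Theorem 3.** *Assume (H1) and (H2). With high probability, for all parameter rules and all $0<\varepsilon\le1/2$,*

$$\frac N{\Delta^2}\lesssim T_{\mathrm{ex}}(\varepsilon)\lesssim\frac N{\Delta^2}\log\frac1\varepsilon.$$

*In particular, $T(1/2)/T_{\mathrm{ex}}(1/2)\asymp\log(eN/M)$.*

**Proof.** Inequality (15) and the bound $\|w_n-x_n\|\le2r_n$ remain valid. For $n\ge2$, we have $x_n\in C$ and therefore $D(e_n)\le0$. Lemma 7 gives

$$2\sqrt N\,r_n\ge\|Ae_n\|\ge\Delta b_n/8.$$

Substitution in (15) proves the upper bound.

For the lower bound, let $\Pi$ be the orthogonal projection onto the range of $A^T$. Let $h$ be the unit vector in the direction of $h^*-\mu s/m$, so that $D(h)=0$. Since $D(h^*)\le D(-h^*)$, we have $\langle h^*,s\rangle\le0$, and hence $\|h^*-\mu s/m\|^2\ge1+\mu^2/m$. Lemma 7(i) gives $\|\Pi s\|\le10\sqrt{Mm/N}$. Consequently,

$$\|\Pi h\|\le10\min\Big\{1,\frac\mu{\sqrt m}\Big\}\sqrt{\frac MN}\lesssim\frac\Delta{\sqrt N}.$$

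In the last step we used Lemmas 6(b) and 7(ii) if $M\le4M_*$, and $\sqrt M\le2\Delta$ otherwise.

Start at $x_1=x^*+\theta h$ with $0<\theta<x_{\min}$. The vector $w_n-x_{n+1}$ is a non-negative multiple of an element of $\partial c(x_{n+1})\subset K_s$. Thus $\langle h,x_{n+1}-w_n\rangle\ge0$. Also $|\langle h,w_n-x_n\rangle|\le2\|\Pi h\|r_n$, and (15) gives $\sum r_n^2\le b_1^2/\vartheta$. It follows that

$$b_{n+1}\ge b_1\big(1-2\|\Pi h\|\sqrt{n/\vartheta}\big),$$

which proves the lower bound. $\square$

When $M\ge4M_*$, we have $\Theta\asymp NL/M$ and, by Lemma 6(a), $M/L\gtrsim1$. The next result shows that in this range no other matrix gives a halving time of smaller order.

**Proposition 1.** *Assume (H1), and let $A$ be any $M\times N$ matrix of rank $M<N$. For every parameter rule, $T(1/2)\gtrsim N\min\{1,L/M\}$.*

**Proof.** Inequalities (15) and (16) hold for every such matrix, with some $\vartheta>0$. Start at $x^*+h$, where $h$ is given by Lemma 4. Summing (16) gives

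$$b_{n+1}\ge\|h\|-\|h\|_1\sqrt{n/N}.$$

Hence $T(1/2)\ge N\|h\|^2/(4\|h\|_1^2)$. $\square$

**Remark 2.** The gradient steps enter these proofs only through Lemma 5. That lemma also holds, with $\omega=1$, for Yang's step-size $1/\|A\|^2$ and for the exact solve $w_n=P_Vx_n$. The results therefore apply to both methods.

## 5. Rate of the Halpern-Type Iteration

The second method of [5] adds an anchor. We take the origin as the anchor. It pushes the error in a slow direction at every iteration, which leads to a lower bound for every starting point.

---

**Algorithm 2:** Multi-step Halpern method anchored at the origin.

Choose $x_1\in\mathbb R^N$ and $\{\alpha_n\}\subset(0,1)$. Compute $z_n$ from $x_n$ as in Algorithm 1, and put

$$x_{n+1}=(1-\alpha_n)z_n.$$

---

**Theorem 4.** *Assume (H1) and (H2), and let $\alpha_n\to0$ and $\alpha_{n+1}/\alpha_n\to1$. With high probability, every run of Algorithm 2 satisfies*

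$$F^2\,\Theta\,\|x^*\|\lesssim\limsup_{n\to\infty}\frac{\|x_n-x^*\|}{\alpha_n}\lesssim\Theta\,\|x^*\|,$$

*where $F=\|x^*\|_1/(\sqrt m\,\|x^*\|)$.*

**Proof.** Keep the notation $e_n,b_n$. Put $U=\|x^*\|$ and $Y=\limsup b_n/\alpha_n$. Theorem 1, applied to one iteration, gives $\|z_n-x^*\|\le(1-\kappa/2)b_n$ with $\kappa\gtrsim1/\Theta$. Hence

$$b_{n+1}\le(1-\kappa/2)b_n+\alpha_nU.$$

Dividing by $\alpha_{n+1}$ shows that $b_n/\alpha_n$ is bounded and that $Y\le2U/\kappa$. This is the upper bound.

In particular, $x_n$ and $z_n$ converge to $x^*$, so (17) applies for large $n$. Fix an integer $k\ge1$ and let $n\to\infty$. Uniformly for $n\le j\le n+k$,

$$b_j\le(Y+o(1))\alpha_n,\qquad x_{j+1}-z_j=-\alpha_nx^*+o(\alpha_n).$$

We have $b_{j+1}^2-\|z_j-x^*\|^2\le2b_{j+1}\|x_{j+1}-z_j\|$. Summing (15) therefore gives

$$\sum_{j=n}^{n+k-1}\ell_j^2\le\big(Y^2+2kYU+o(1)\big)\alpha_n^2. \tag{24}$$

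Take $h''$ from Lemma 7(v), and put $\gamma=D(h'')/\sqrt N$. By (17),

$$\langle h'',e_{j+1}-e_j\rangle\ge(U+o(1))\alpha_n-\gamma\ell_j.$$

Sum over $n\le j<n+k$, use (24), divide by $\alpha_n$, and let $n\to\infty$. We obtain

$$kU\le2\|h''\|Y+\gamma\sqrt{k(Y^2+2kYU)}.$$

Dividing by $k$ and letting $k\to\infty$ gives $U\le\gamma\sqrt{2YU}$. Thus $Y\ge U/(2\gamma^2)\gtrsim F^2\Theta U$. $\square$

The two bounds match when $F$ is bounded away from zero. This is the case, for example, when the non-zero entries of $x^*$ have comparable moduli.

## 6. Examples

**Example 1 (noisy sparse recovery).** Assume (H2). Let $x^*$ be $m$-sparse, let $C=\{x:\|x\|_1\le t\}$ with $t\ge\|x^*\|_1$, and let $y=Ax^*+\zeta$. By Theorem 1 and Lemma 6(c), with high probability and for any choice of subgradients,

$$\|x_{n+1}-x^*\|\le e^{-kn/\Theta}\|x_1-x^*\|+k'\frac{\sqrt L}{\Delta}\big(\|\zeta\|+t-\|x^*\|_1\big).$$

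Here $k,k'>0$ depend only on $\omega$. The SFP need not be consistent.

**Example 2 (the data of [5]).** The experiments in [5] have $M=N/2$, so $\Theta$ is a fixed multiple of $N/\Delta^2$. Table 1 compares this quantity with the reported counts for the three-step method.

**Table 1.** Approximate values from (4) and (5), and the counts in [5, Table 1].

| $N$ | $m$ | $M_*/N$ | $N/\Delta^2$ | Reported iterations | Iterations divided by $N/\Delta^2$ |
|---|---|---|---|---|---|
| 512 | 10 | 0.10 | 6.7 | 39 | 5.8 |
| 512 | 20 | 0.17 | 11.6 | 111 | 9.6 |
| 4096 | 100 | 0.12 | 7.7 | 48 | 6.2 |
| 4096 | 200 | 0.20 | 14.9 | 94 | 6.3 |

Those runs use noisy data, the radius $t=m$ and the starting point $0$. The table therefore illustrates the scaling but is not a test of Theorem 2.

**Example 3 (low-rank matrices).** Let $X^*$ be a $d\times d$ matrix of rank $r\ge1$, and let $c(X)=\|X\|_*-\|X^*\|_*$, where $\|\cdot\|_*$ is the nuclear norm. Then $N=d^2$ and $G=\sqrt d$.

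Take $\lambda=2\sqrt d$. Split a Gaussian matrix into its components tangent and normal to the rank-$r$ manifold at $X^*$, and let $\sigma_1$ be the largest singular value of the normal component. The usual description of $\partial c(X^*)$ and Lemma 1 give

$$\psi(\lambda\,\partial c(X^*))\le2rd+\lambda^2r+d\,\mathbb E(\sigma_1-2\sqrt d)_+^2\le6rd+4d\le10rd.$$

Suppose that the data are exact and $40rd\le M\le d^2/2$. By Theorem 1, except with probability exponentially small in $M$, Algorithm 1 reaches relative error $\varepsilon$ in $O((d^2/M)\log(1/\varepsilon))$ iterations. A polar factor of the iterate serves as the subgradient, and no projection onto the nuclear-norm ball is needed.

## 7. Conclusions

Under (H1) and (H2), the worst-case halving time of the multi-step relaxed CQ method has order

$$\frac{N\log(eN/M)}{(\sqrt M-\sqrt{M_*})^2}$$

with high probability. Additional gradient steps change it by at most a constant factor, while exact projections remove precisely the logarithm. The same quantity governs the Halpern method anchored at the origin, for signals with $F$ bounded away from zero.

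The constants have not been optimized, and the value of $k_2$ produced by the proof is very small. Two questions remain open. We have not shown that the factor $\log(1/\varepsilon)$ must multiply $\Theta$ when $M>(1+k_2)M_*$ and $M=o(N)$. Also, for Algorithm 1 started at the origin, our lower bound is $NL/M$, so it does not capture the further slowdown near the threshold.
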